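\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\bU}{\mathbf U}
\newcommand{\jet}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{Deep Kantorovich--Kernel Neural Operators:\\
The Exact Rate of the Diffusion Limit for Measurable Kernels\\ and Degenerate Coefficients}
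\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the order of the error in the diffusion limit of deep Kantorovich--kernel neural operators. The drift and the square root of the diffusion matrix are Lipschitz, no ellipticity is assumed, and the shape of the kernel may depend on the point in any measurable way. Under a moment bound, the composition of $m\le Tn^2$ layers of resolution $n$ differs from the limiting semigroup by at most $C\omega\big(f,(1+\kappa\sqrt{\log(m+1)})/n\big)$, where $\kappa$ is the skewness of the kernel. This order is attained in every dimension $d\ge2$. The main tool is an estimate for the third and fourth derivatives of solutions of degenerate parabolic equations in the directions of the diffusion.
\end{abstract}

\section{Introduction}

High powers of a positive linear operator with small increments approximate a diffusion semigroup, whose generator is determined by two moments of the kernel \cite{EK,SV}. He \cite{He} brought this principle to the Kantorovich--kernel neural operators (KKNO)
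\[
\cL_nf(x)=\int_{\R^d}f\Big(x-\frac un\Big)K_n(x,du).
\]
Theorem 4.1 of \cite{He} bounds the error of one layer by $C\omega(f,1/n)$, where $\omega$ is the modulus of continuity. Theorem 6.2 of \cite{He} states, for $f\in C_b^3$ and without a rate, that deep compositions converge to the solution $F(\cdot,t)=P_tf$ of
\begin{equation}\label{pde}
\partial_tF=-a\cdot\nabla F+\tfrac12\,b:D^2F,\qquad F(\cdot,0)=f .
\end{equation}
The scaling in that statement needs a correction, given in Remark \ref{rem:scaling}: time $t$ corresponds to depth $n^2t$.

Rates for such limits have been studied in numerical analysis and in probability. Suppose that $f$, $a$ and $b^{1/2}$ are Lipschitz and that $b$ may degenerate. Krylov's regularization method \cite{Krylov} smooths the solution at a scale $\ell$. For a general kernel it gives the error $\ell+n^{-1}\ell^{-2}$, hence the order $n^{-1/3}$. For symmetric semi-Lagrangian stencils it gives $n^{-1/2}$; see Debrabant and Jakobsen \cite{DJ}. Picarelli and Reisinger \cite{PR} reach $n^{-1+1/r}$ with kernels that match $2r-1$ Gaussian moments. These three papers also treat Bellman equations, which we do not. Wasserstein bounds for chains with state-dependent non-Gaussian noise are given in \cite{UB}. When $a=0$ and $b=I$, the question belongs to the martingale central limit theorem, and the bounds in \cite{Rollin,Guo,FKS} have order $n^{-1}\log n$ in our notation.

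The aim of this paper is to find the exact order when the coefficients are variable and degenerate and the kernel has no prescribed shape. We prove that
\begin{equation}\label{intro}
\|\cL_n^mf-P_{m/n^2}f\|_\infty\le C\,\omega\Big(f,\frac{1+\kappa\sqrt{\log(m+1)}}{n}\Big),\qquad 1\le m\le Tn^2,
\end{equation}
where $\kappa$ is the largest standardized third moment of the kernel, and that this order cannot be improved. The difficulty is that neither operator on the left smooths. Since $b$ degenerates, $P_tf$ may be no more regular than $f$. Since the kernel is only measurable in $x$, the function $\cL_n^mf$ may be discontinuous, and the underlying chain need not be a Lipschitz function of independent noises.

The proof has three parts. First, we obtain energy and entropy inequalities weighted by the smoothed law of the diffusion. Second, we estimate the third and fourth derivatives of the regularized solution in the directions $b^{1/2}(x)e$. On average they have size $\sqrt{\log(1/\ell)}$ and $\ell^{-1}$, in place of the usual $\ell^{-2}$ and $\ell^{-3}$. This is the main new step. Third, a self-improving inequality transfers these averages from the diffusion to the chain.

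Several ingredients are borrowed. The commutator computation in Lemma \ref{lem:weight} is of the DiPerna--Lions type, developed for Fokker--Planck equations in \cite{LBL}. Lemma \ref{lem:energy} is Bernstein's method. The square root in Theorem \ref{thm:reg} comes from an orthogonality between scales of the kind behind Makarov's theorem \cite{Makarov}. Section 6 uses Lindeberg's telescoping, a recursion on the unknown error in the spirit of Bolthausen \cite{Bolthausen}, and an inequality of Peyre \cite{Peyre}. The lower bound uses the Riesz product of Salem and Zygmund \cite{SZ}.

Section 2 describes the kernels and Section 3 states the main theorem. Sections 4--6 contain its proof. Section 7 proves sharpness, and Section 8 interprets the result for networks.

\section{Kernels and Moment Conditions}

Fix $M\ge1$. Throughout, $a:\R^d\to\R^d$ and $b^{1/2}:\R^d\to\R^{d\times d}$ are bounded by $M$ and $M$-Lipschitz, where $b(x)$ is symmetric and nonnegative definite. The square root is Lipschitz whenever $b\in C_b^2$ \cite[Section 5.2]{SV}. We put $P_tf(x)=\E f(X_t)$, where
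\[
dX_t=-a(X_t)\,dt+b^{1/2}(X_t)\,dW_t,\qquad X_0=x.
\]
By It\^o's formula, every bounded classical solution of \eqref{pde} equals $P_tf$.

\begin{definition}\label{def:kernel}
Let $K_n(x,du)$ be a Borel probability kernel on $\R^d$, and write $\bar u=u-a(x)/n$. We call $K_n$ \emph{admissible} if, for all $x,z\in\R^d$,
\begin{align}
&\int u\,K_n(x,du)=\frac{a(x)}n,\tag{A1}\\
&\Big|\int uu^\top K_n(x,du)-b(x)\Big|\le\frac M{n^2},\tag{A2}\\
&\int|z\cdot\bar u|^{d+7}K_n(x,du)\le M\Big(\int(z\cdot\bar u)^2K_n(x,du)\Big)^{(d+7)/2}.\tag{A3}
\end{align}
It has \emph{skewness at most $\kappa$} if, for all $x,z$,
\[
\Big|\int(z\cdot\bar u)^3K_n(x,du)\Big|\le\kappa\Big(\int(z\cdot\bar u)^2K_n(x,du)\Big)^{3/2}.
\]
By (A3) we may, and always do, take $\kappa\le M$.
\end{definition}

\begin{remark}\label{rem:scaling}
In \cite{He} the second moment is written as $b/n^2$ and the depth as $\lfloor nt\rfloor$. However, $\cL_n$ already divides $u$ by $n$. Taylor's formula gives $\|\cL_nf-f\|_\infty=O(n^{-2})$ for $f\in C_b^2$, so $\cL_n^{\lfloor nt\rfloor}f\to f$. The normalization that leads to \eqref{pde} is (A2), which is also that of the Gaussian example in \cite{He}, with depth $\lfloor n^2t\rfloor$.

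We also assume more of the coefficients than the continuity required in \cite{He}. Continuity alone is not enough. If $d=1$, $b=0$ and $a(x)=-\operatorname{sgn}(x)\min(1,|x|^{1/2})$, the characteristics from $0+$ and $0-$ separate, and \eqref{pde} has no classical solution for strictly increasing $f$. The role of (A3) is explained in Remark \ref{rem:A3}.
\end{remark}

\begin{example}
(i) Let $K_n(x,\cdot)$ be the law of $a(x)/n+b^{1/2}(x)\zeta_{n,x}$, where $\zeta_{n,x}$ has mean $0$, covariance $I$ and uniformly bounded moments of order $d+7$. This kernel is admissible for a suitable $M$, and the law of $\zeta_{n,x}$ may vary with $x$ in any measurable way. Gaussian kernels, centered cell averages and their shifts are of this form, with $\kappa=0$.

(ii) If the covariance of $K_n(x,\cdot)$ is uniformly positive definite, then (A3) amounts to a uniform bound on the moment of order $d+7$.
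\end{example}

\section{Quantitative Diffusion PDE Limit of Deep Compositions}

Let $\cW_2$ denote the quadratic Wasserstein distance. We write $\cL_n^m(x,\cdot)$ and $P_t(x,\cdot)$ for the probability measures representing the two operators at $x$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $T>0$, and let $K_n$ be admissible with skewness at most $\kappa$. For $1\le m\le Tn^2$ put
\[
\delta_{m,n}=\frac{1+\kappa\sqrt{\log(m+1)}}{n}.
\]
There is a constant $C=C(d,M,T)$ such that
\begin{equation}\label{mainW}
\sup_{x\in\R^d}\cW_2\big(\cL_n^m(x,\cdot),P_{m/n^2}(x,\cdot)\big)\le C\delta_{m,n},
\end{equation}
and, for every $f\in C_b(\R^d)$,
\begin{equation}\label{mainf}
\|\cL_n^mf-P_{m/n^2}f\|_\infty\le C\,\omega(f,\delta_{m,n}).
\end{equation}
The same bounds hold if the $m$ layers have different admissible kernels with the same $a,b,M,\kappa$.
\end{theorem}

Since $\|P_tf-P_sf\|_\infty\le C\omega(f,1/n)$ for $|t-s|\le n^{-2}$, we obtain the PDE limit with a rate.

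\begin{corollary}
For $n\ge2$ and $f\in C_b(\R^d)$,
\[
\sup_{0\le t\le T}\big\|\cL_n^{\lfloor n^2t\rfloor}f-P_tf\big\|_\infty\le C\,\omega\Big(f,\frac{1+\kappa\sqrt{\log n}}n\Big).
\]
\end{corollary}

We deduce Theorem \ref{thm:main} from a statement in which the noise need not be Markov.

\begin{theorem}[Martingale form]\label{thm:mart}
Let $\beta:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ be bounded by $M$ and $M$-Lipschitz, and let $0\le\kappa\le M$. Let $\xi_1,\dots,\xi_m$ be random vectors adapted to a filtration $(\cF_i)$. Write $\E_i=\E[\,\cdot\,|\cF_i]$, and suppose that for all unit vectors $e$,
\[
\E_i\xi_{i+1}=0,\qquad \E_i\xi_{i+1}\xi_{i+1}^\top=I,\qquad|\E_i(e\cdot\xi_{i+1})^3|\le\kappa,\qquad\E_i|\xi_{i+1}|^{d+7}\le M.
\]
Put $h=m^{-1/2}$, $X_0=Y_0=x_0$, and
\begin{equation}\label{XY}
Y_{i+1}=Y_i+h^2\beta(Y_i)+h\sigma(Y_i)\xi_{i+1},\qquad dX_t=\beta(X_t)\,dt+\sigma(X_t)\,dW_t .
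\end{equation}
Then $\cW_2(Y_m,X_1)\le C(d,M)\,\varepsilon$, where $\varepsilon=h\big(1+\kappa\sqrt{\log(m+1)}\big)$.
\end{theorem}

We shall use the following stability property twice. Suppose that $Y'$ starts at $x_0$ and is driven by the same $\xi_i$, with measurable coefficients uniformly within $\delta$ of $\beta$ and $\sigma$. Then
\[
\E|Y_{i+1}-Y'_{i+1}|^2\le(1+Ch^2)\,\E|Y_i-Y_i'|^2+Ch^2\delta^2,
\]
so $\|Y_m-Y_m'\|_{L^2}\le C\delta$. The same holds for $X$, by Gronwall's inequality.

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:mart}]
Let $Z_0=x$ and $Z_{i+1}=Z_i-u_{i+1}/n$, where $u_{i+1}$ has conditional law $K_n(Z_i,\cdot)$. Then $Z_m$ has law $\cL_n^m(x,\cdot)$.

Let $\sigma_n(x)$ be the nonnegative square root of the covariance of $K_n(x,\cdot)$. Let $\sigma_n^+$ be its pseudo-inverse and $\Pi$ the orthogonal projection onto its range. The matrix square root is H\"older continuous of order $1/2$, so (A1) and (A2) give $|\sigma_n-b^{1/2}|\le C/n$. With independent standard Gaussian vectors $\gamma_i$, put
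\[
\xi_{i+1}=-\sigma_n^+(Z_i)\big(u_{i+1}-a(Z_i)/n\big)+(I-\Pi(Z_i))\gamma_{i+1}.
\]
These vectors satisfy the hypotheses of Theorem \ref{thm:mart} with a larger $M$, and almost surely
\[
Z_{i+1}=Z_i-n^{-2}a(Z_i)+n^{-1}\sigma_n(Z_i)\xi_{i+1}.
\]

Let $t=m/n^2$, so that $1/n=\sqrt t\,h$. Divide space by $\sqrt t$ and time by $t$. The diffusion becomes the process $X$ of \eqref{XY}, with $\beta(y)=-\sqrt t\,a(\sqrt t\,y)$ and $\sigma(y)=b^{1/2}(\sqrt t\,y)$. The chain becomes a chain $Y'$ whose coefficients are within $Ch$ of these. By stability and Theorem \ref{thm:mart}, the distance in \eqref{mainW} is at most $C\sqrt t\,\varepsilon=C\delta_{m,n}$.

For \eqref{mainf}, integrate $|f(y)-f(y')|\le(1+|y-y'|/\delta_{m,n})\,\omega(f,\delta_{m,n})$ against an optimal coupling. Nothing changes if the kernel depends on $i$.
\end{proof}

\section{Weighted Energy Estimates}

In Sections 4--6 we prove Theorem \ref{thm:mart}. Constants $C$, and those in $O(\cdot)$, depend only on $d$, $M$ and the exponents displayed.

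Fix $\ell$ with $h\le\ell\le1/3$, to be chosen in Section 6, and put $\Lambda=\log(1/\ell)\ge1$. Mollify $\beta$ and $\sigma$ at scale $\ell$. By stability this moves $Y_m$ and $X_1$ by $O(\ell)$ in $L^2$. From now on $\beta,\sigma,X,Y$ refer to the mollified coefficients, so that
\begin{equation}\label{coef}
|D^j\beta|+|D^j\sigma|\le C_j\ell^{1-j}\qquad(j\ge1).
\end{equation}
We write $b=\sigma\sigma^\top$ and $A=\beta\cdot\nabla+\frac12b:D^2$. The columns of $\sigma$ are denoted by $\sigma_k$, and $A_y$ is the operator $A$ with its coefficients frozen at $y$.

\subsection{The weight}

Let $\rho(x)=c_d\ell^{d+2}(\ell^2+|x|^2)^{-d-1}$ be normalized to have integral one. Then
\begin{equation}\label{rho}
|D^j\rho(x)|\le C_j(\ell+|x|)^{-j}\rho(x),\qquad\rho*\rho\le C\rho,\qquad\int|x|^2\rho\le C\ell^2 .
\end{equation}
For $0\le t\le1$ define
\[
p_t(x)=\E\rho(x-X_t),\qquad\|F\|_t^2=\int|F|^2p_t\,dx,\qquad\lambda_t=|\sigma^\top\nabla\log p_t|.
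\]
By \eqref{rho} and It\^o's formula, $|\partial_tp_t|\le C\ell^{-2}p_t$. Thus
\begin{equation}\label{pcomp}
p_t*\rho\le Cp_t,\qquad p_s\le Cp_t\quad\text{if }|s-t|\le\ell^2 .
\end{equation}

For a smooth tensor-valued function $F$ put
\[
\jet F_j=\sum_{i=0}^j\ell^i|D^iF|,\qquad F^*(x)=\sup_y\frac{|F(y)|}{w(x-y)},\qquad w(x)=\Big(1+\frac{|x|}\ell\Big)^{d+1}.
\]
The definition of $F^*$ makes sense for every bounded $F$. We have $\jet{FG}_j\le C\jet F_j\jet G_j$, and
\begin{equation}\label{star}
F^*\le C\,F^**\rho,\qquad\|F^*\|_t\le C\|\jet F_d\|_t .
\end{equation}
The first inequality follows from $F^*(y)\ge F^*(x)/w(x-y)$. For the second, Sobolev's inequality on balls of radius $\ell$ and $\rho\asymp\ell^{-d}w^{-2}$ give $(F^*)^2\le C\jet F_d^2*\rho$, and \eqref{pcomp} applies.

The next lemma shows that a weight comparable to $p_t$ is a strict supersolution of a forward equation with a bounded Girsanov drift.

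\begin{lemma}\label{lem:weight}
There are a weight $\bar p_t$ with $p_t\le\bar p_t\le Cp_t$ and a vector field $\theta_t$ with $|\theta_t|\le C$ such that, for $\tilde A_t=A+\theta_t\cdot\sigma^\top\nabla$,
\begin{equation}\label{super}
\partial_t\bar p_t\ge\tilde A_t^*\bar p_t-C\bar p_t+\frac{\lambda_t^2p_t}{4\Lambda}.
\end{equation}
Here $\tilde A_t^*$ is the formal adjoint. If $\tilde P_{t,r}$ are the transition operators of $\tilde A$, then for Borel $\varphi\ge0$ and $0\le t\le r\le1$,
\begin{equation}\label{entropy}
\int(\tilde P_{t,r}\varphi)\,p_t\le C\int\varphi\,p_r,\qquad
\int_0^r\!\!\int(\tilde P_{t,r}\varphi)\,\lambda_t^2p_t\,dx\,dt\le C\Lambda\int\varphi\,p_r .
\end{equation}
\end{lemma}

\begin{proof}
We have $A^*q=\frac12b:D^2q+(\dv b-\beta)\cdot\nabla q+qA^*1$, where
\[
\dv b=\sum_k\big(\sigma_k\dv\sigma_k+(\sigma_k\cdot\nabla)\sigma_k\big),\qquad
A^*1=\sum_k\sigma_k\cdot\nabla\dv\sigma_k+O(1).
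\]
Fix $y$, and put $\varrho(x)=\rho(x-y)$ and $\delta_k(x)=\sigma_k(y)-\sigma_k(x)$. Since $|\delta_k|\le C|x-y|$, \eqref{rho} gives
\[
\tfrac12(b(y)-b):D^2\varrho=\sum_kD^2\varrho[\sigma_k,\delta_k]+O(\varrho),\qquad(\beta(y)-\beta)\cdot\nabla\varrho=O(\varrho).
\]
Collecting terms, we get
\[
(A_y^*-A^*)\varrho=\sum_k\sigma_k\cdot\nabla\big(\delta_k\cdot\nabla\varrho-\varrho\dv\sigma_k\big)+O(\varrho).
\]
The expression in parentheses on the right is $O(\varrho)$. Setting $y=X_t$ and taking expectations gives
\begin{equation}\label{comm}
(\partial_t-A^*)p=\sum_k\sigma_k\cdot\nabla g_k+O(p),\qquad|g_k|\le Cp .
\end{equation}

Let $\pi(x)=(1+|x-x_0|^2)^{-d-1}$. All moments of $X_t-x_0$ are bounded, so $C^{-1}\ell^{d+2}\pi\le p_t\le C\ell^{-d}\pi$. We can therefore choose $C_*$ so that $L=C_*\Lambda+\log(\pi/p)$ satisfies $\Lambda\le L\le C\Lambda$. The first two derivatives of $\log\pi$ are bounded, and the chain rule gives
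\[
(\partial_t-A^*)(Lp)=(L-1)(\partial_t-A^*)p-pA^*1+\tfrac12\lambda^2p+O\big((1+\lambda)p\big).
\]
Define $\theta=(\theta_k)$ by $\theta_kLp=p\dv\sigma_k-(L-1)g_k$. Then $|\theta|\le C$. By \eqref{comm} and $|\sigma^\top\nabla L|\le\lambda+C$, the right side of the last display equals
\[
-\dv(\sigma\theta Lp)+\tfrac12\lambda^2p+O(Lp+\lambda p).
\]
Young's inequality now proves \eqref{super} with $\bar p=Lp/\Lambda$.

The field $\theta$ and its $x$-derivatives are continuous and bounded, with bounds on the derivatives that may depend on $\ell$. Hence, for $0\le\varphi\in C_b^\infty$, the function $\varphi_t=\tilde P_{t,r}\varphi$ is a classical solution of $(\partial_t+\tilde A_t)\varphi_t=0$ with bounded derivatives. By \eqref{super},
\[
\frac d{dt}\int\varphi_t\bar p_t\ge-C\int\varphi_t\bar p_t+\frac1{4\Lambda}\int\varphi_t\lambda_t^2p_t .
\]
Integration gives \eqref{entropy}. Both inequalities compare finite measures, so they extend to Borel $\varphi\ge0$.
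\end{proof}

\subsection{The energy inequality}

Fix $0<\tau\le1$ and $f\in C_b^\infty$. Let $U$ solve $(\partial_t+A)U=0$ on $[0,\tau]$ with $U(\tau)=f$. This solution is smooth with bounded derivatives \cite{Kunita}. Put
\[
\bU=(\ell^{j-1}D^jU)_{1\le j\le d+4},\qquad\cE=|\bU|+|\sigma^\top\nabla\bU|,\qquad[f]=\|\bU(\tau)\|_\tau .
\]
Let $\cE_0$ be defined like $\cE$, using only $1\le j\le4$. Inside $\|\cdot\|_t$, functions of time are evaluated at $t$. Leibniz's rule and \eqref{coef} give
\begin{equation}\label{jetU}
\jet{\sigma^\top\nabla D^{k-1}U}_{d+5-k}\le C\ell^{2-k}\cE\qquad(2\le k\le5).
\end{equation}
In particular $\|\cE_0^*\|_t\le C\|\cE\|_t$, by \eqref{star}.

\begin{lemma}\label{lem:energy}
We have $|(\partial_t+A)\bU|\le C\cE$ and $\int_0^\tau\|\cE\|_t^2\,dt\le C[f]^2$.
\end{lemma}

\begin{proof}
Differentiate the equation $j$ times, and consider a term in which $i\ge1$ derivatives fall on the coefficients. There are three cases.
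\begin{itemize}
\item If they fall on $\beta$, the term is $O(\ell^{1-i}|D^{j-i+1}U|)$.
\item If they all fall on one factor of $\sigma\sigma^\top$, it is $O(\ell^{1-i}|\sigma^\top\nabla D^{j-i+1}U|)$.
\item If both factors are differentiated, then $i\ge2$ and it is $O(\ell^{2-i}|D^{j-i+2}U|)$.
\end{itemize}
Each of these is $O(\ell^{1-j}\cE)$, which proves the first claim. It follows that
\[
(\partial_t+\tilde A_t)|\bU|^2\ge|\sigma^\top\nabla\bU|^2-C|\bU|\cE\ge\tfrac12|\sigma^\top\nabla\bU|^2-C|\bU|^2 .
\]
By \eqref{super},
\[
\frac d{dt}\int|\bU|^2\bar p_t\ge\int\big(\tfrac12|\sigma^\top\nabla\bU|^2-C|\bU|^2\big)\bar p_t .
\]
Gronwall's inequality gives the second claim.
\end{proof}

Let $X^x$ be the diffusion started at $x$. For $0<s\le\tau-t$ define the local energies
\[
Q_s(t,x)=\Big\|\Big(\frac1s\int_0^s\cE(t+r,X_r^x)^2dr\Big)^{1/2}\Big\|_{L^{3/2}},\qquad R_s=Q_s+\cE .
\]
Note that $Q_{s/2}\le\sqrt2\,Q_s$. Since $\theta$ is bounded, the Girsanov density of the law of the $A$-diffusion with respect to that of the $\tilde A$-diffusion has a bounded fourth moment. H\"older's inequality therefore gives
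\begin{equation}\label{Q}
Q_s(t,x)^2\le\frac Cs\int_t^{t+s}\tilde P_{t,r}[\cE(r)^2](x)\,dr,\qquad
\|Q_s\|_t^2\le\frac Cs\int_t^{t+s}\|\cE\|_r^2\,dr ,
\end{equation}
where the second inequality follows from the first and \eqref{entropy}.

\section{Derivatives in the Diffusion Directions}

Up to lower-order terms, the error of one layer involves the third and fourth derivatives of $U$ only in the directions $\sigma(x)e$. Put
\[
\cT_k(t,x)=\sup_{|e|=1}\big|D^kU(t,x)[\sigma(x)e,\dots,\sigma(x)e]\big| .
\]

\begin{theorem}[Directional regularity]\label{thm:reg}
We have
\[
\int_0^\tau\|\cT_3^*\|_t\,dt\le C\sqrt\Lambda\,[f],\qquad\int_0^\tau\|\cT_4^*\|_t\,dt\le C\ell^{-1}[f].
\]
\end{theorem}

A polynomial of degree at most four is controlled on the unit sphere by its values at a fixed finite set of unit vectors. It therefore suffices to treat one unit vector $e$. We write
\[
v(x)=\sigma(x)e,\qquad V=v\cdot\nabla,\qquad U^{(k)}=D^kU[v,\dots,v],\qquad\jet F=\jet F_{d+3}.
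\]

\subsection{Derivatives at a given scale}

In this subsection $X=X^x$, and $D$, $V$ and $\jet\cdot$ act on the starting point $x$. For $s\le\tau-t$ put
\begin{gather*}
G_s=\nabla U(t+s,X_s),\qquad N_s=\int_0^s\sigma(X_r)\,dW_r=X_s-x-\int_0^s\beta(X_r)\,dr,\\
H_s=U(t+s,X_s)-U(t,x)-G_0\cdot N_s=\int_0^s(G_r-G_0)\cdot\sigma(X_r)\,dW_r .
\end{gather*}
Let $I_k$ be the $k$-fold Wiener--It\^o integral with respect to $e\cdot W$, and let $\phi_s=s^{-1}1_{[0,s]}$. Define
\[
\Theta_k(s)=\Theta_k(s;t,x)=\E\big[H_s\,I_k(\phi_s^{\otimes k})\big].
\]
For $k\ge2$ this is our substitute for $U^{(k)}$ at the time scale $s$.

We use two standard facts from \cite[Chapter 1]{Nualart}. The first is $\|I_k(\chi)\|_{L^q}\le C_{k,q}\|\chi\|_{L^2}$. The second is the duality formula for the Malliavin derivative $\mathbf D$ of a functional $\Phi\in\mathbb D^{1,2}$:
\begin{equation}\label{dual}
\E\big[\Phi\,I_k(\psi\otimes\chi)\big]=\E\Big[I_{k-1}(\chi)\int\psi(r)\,e\cdot\mathbf D_r\Phi\,dr\Big].
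\end{equation}

\begin{lemma}\label{lem:scales}
For $\ell^2\le s\le\tau-t$ the following hold at every point $x$:
\begin{align}
\jet{\Theta_k(s)}&\le Cs^{1-k/2}Q_s&&(k=3,4),\label{Ta}\\
\jet{\Theta_k(s)-\Theta_k(s/2)}&\le Cs^{(3-k)/2}Q_s&&(k=2,3,4),\label{Tb}\\
\jet{V\Theta_k(s)-\Theta_{k+1}(s)}&\le Cs^{1-k/2}R_s&&(k=2,3),\label{Tc}\\
\jet{\Theta_k(\ell^2)-U^{(k)}}_{d+4-k}&\le C\ell^{3-k}R_{\ell^2}&&(k=2,3,4).\label{Td}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the flow.} Differentiate the equation for $X$ in $x$. By \eqref{coef}, the process $\ell^{j-1}D^jX$ solves a linear equation with bounded coefficients. Its forcing terms are polynomials, with bounded coefficients, in the processes $\ell^{i-1}D^iX$ with $1\le i<j$. Induction and the Burkholder--Davis--Gundy (BDG) inequality give a random variable $\Xi\ge1$, with $\|\Xi\|_{L^q}\le C_q$ for all $q<\infty$, such that
\[
|X_r-x|+\sum_{j=1}^{d+3}\ell^{j-1}|D^j(X_r-x)|\le\sqrt s\,\Xi\qquad(r\le s).
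\]
By the chain rule, for smooth $F$ and $j\le d+3$,
\begin{equation}\label{chain}
\big|\ell^jD^j[F(X_r)]-(\ell^jD^jF)(X_r)\big|\le C\sqrt s\,\Xi^{d+3}\jet F(X_r).
\end{equation}

Let $\eta_{r,r'}=(\mathbf D_rX_{r'})e$ for $r\le r'\le s$. By \cite[Section 2.2]{Nualart},
\[
\eta_{r,r'}=v(X_r)+\int_r^{r'}D\beta(X_z)\eta_{r,z}\,dz+\sum_k\int_r^{r'}D\sigma_k(X_z)\eta_{r,z}\,dW_z^k .
\]
In particular $\eta_{0,r'}=VX_{r'}$. We claim that
\begin{equation}\label{flow}
\|\jet{\sigma(X_r)-\sigma(x)}\|_{L^q}+\|\jet{\eta_{r,r'}-v(x)}\|_{L^q}\le C_q\sqrt s,\qquad
\|\jet{N_s-\sigma(x)W_s}\|_{L^q}\le C_qs .
\end{equation}
For $\sigma(X_r)-\sigma(x)$, the term of order zero is handled by the Lipschitz bound. The terms of positive order are $O(\ell)$ in $L^q$, and $\ell\le\sqrt s$. The bound for $N_s$ then follows from BDG. Finally $\jet{D\beta}+\jet{D\sigma}\le C$, so differentiating the linear equation for $\eta$ gives $\|\jet\eta\|_{L^q}\le C_q$, by induction on the order. The two integrals in that equation are then $O(\sqrt s)$ in the same norm. This proves \eqref{flow}.

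\emph{Step 2: the gradient.} It\^o's formula, Lemma \ref{lem:energy} and BDG give
\[
\Big\|\sup_{r\le s}|\bU(t+r,X_r)-\bU(t,x)|\Big\|_{L^{3/2}}\le C\sqrt s\,Q_s .
\]
Since $|\bU|\le\cE$, averaging over $r$ also gives $|\bU(t,x)|\le CQ_s$. Apply \eqref{chain} to $F=\nabla U(t+r,\cdot)$ and use H\"older's inequality. We obtain
\begin{equation}\label{G}
\jet{G_0}\le CQ_s,\qquad\Big\|\sup_{r\le s}\jet{G_r-G_0}\Big\|_{L^{4/3}}\le C\sqrt s\,Q_s .
\end{equation}
By BDG, $\|\jet{H_s}\|_{L^{5/4}}\le CsQ_s$. Since $\|\phi_s\|_{L^2}=s^{-1/2}$, this proves \eqref{Ta}.

\emph{Step 3: the Malliavin derivative of $H_s$ is almost constant in time.} For $r\le s$,
\[
\mu_r:=e\cdot\mathbf D_rH_s=(G_s-G_0)\cdot\eta_{r,s}+G_0\cdot\int_r^sD\beta(X_z)\eta_{r,z}\,dz .
\]
By \eqref{flow} and \eqref{G},
\begin{equation}\label{mu}
\|\jet{\mu_r-\mu_0}\|_{L^{5/4}}\le CsQ_s .
\end{equation}
Put
\[
\psi=\phi_s-\phi_{s/2},\qquad\chi=\sum_{i=0}^{k-1}\phi_s^{\otimes i}\otimes\phi_{s/2}^{\otimes(k-1-i)}.
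\]
The tensors $\phi_s^{\otimes k}-\phi_{s/2}^{\otimes k}$ and $\psi\otimes\chi$ have the same symmetrization. Moreover $\int\psi=0$, $\int|\psi|=1$ and $\|\chi\|_{L^2}\le Cs^{(1-k)/2}$. As $H$ is a martingale, \eqref{dual} gives
\[
\Theta_k(s)-\Theta_k(s/2)=\E[H_sI_k(\psi\otimes\chi)]=\E\Big[I_{k-1}(\chi)\int_0^s\psi(r)(\mu_r-\mu_0)\,dr\Big].
\]
Now \eqref{Tb} follows from \eqref{mu}.

\emph{Step 4: differentiation along $V$.} Direct differentiation gives $VH_s=\mu_0-VG_0\cdot N_s$. By \eqref{dual}, for $k\ge1$,
\[
V\Theta_k(s)-\Theta_{k+1}(s)=\E\Big[I_k(\phi_s^{\otimes k})\int_0^s\phi_s(r)(\mu_0-\mu_r)\,dr\Big]-VG_0\cdot\E\big[N_sI_k(\phi_s^{\otimes k})\big].
\]
By \eqref{jetU}, $\jet{VG_0}\le C\cE$. By \eqref{flow}, we may therefore replace $N_s$ by $\sigma(x)W_s$ at the cost $O(s^{1-k/2}\cE)$. The expectation $\E[\sigma(x)W_sI_k(\phi_s^{\otimes k})]$ is $0$ for $k\ge2$ and is $v$ for $k=1$. Together with \eqref{mu}, this proves \eqref{Tc}. Since $VG_0\cdot v=U^{(2)}$, it also proves
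\begin{equation}\label{k1}
\jet{V\Theta_1(s)-\Theta_2(s)+U^{(2)}}\le C\sqrt s\,R_s .
\end{equation}

\emph{Step 5: the smallest scale.} By the It\^o isometry,
\[
\Theta_1(s)=\frac1s\int_0^s\Big(\E[G_r-G_0]\cdot v(x)+\E\big[(G_r-G_0)\cdot(v(X_r)-v(x))\big]\Big)dr .
\]
Here $\E[G_r-G_0]=\int_0^r\E\,((\partial_t+A)\nabla U)(t+z,X_z)\,dz$, and
\[
(\partial_t+A)\partial_iU=-\partial_i\beta\cdot\nabla U-\sum_kD^2U[\sigma_k,\partial_i\sigma_k].
\]
Thus $\jet{(\partial_t+A)\nabla U}\le C\cE$, by \eqref{jetU}. With \eqref{chain}--\eqref{G} we get $\jet{\Theta_1(s)}\le CsQ_s$.

Take $s=\ell^2$ and use $\jet{VF}_{j-1}\le C\ell^{-1}\jet F_j$. Then \eqref{k1} gives \eqref{Td} for $k=2$. To pass from $k$ to $k+1$, write
\[
\Theta_{k+1}-U^{(k+1)}=V(\Theta_k-U^{(k)})+(\Theta_{k+1}-V\Theta_k)+kD^kU[v,\dots,v,Vv].
\]
Each of the three terms is $O(\ell^{2-k}R_{\ell^2})$ in $\jet\cdot_{d+3-k}$. This follows from the case $k$ for the first term, from \eqref{Tc} for the second, and from \eqref{jetU} and $\jet{Vv}\le C$ for the third.
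\end{proof}

\subsection{Summation over the scales}

For $k=3$, adding the estimates \eqref{Tb} would cost a factor $\Lambda$. An integration by parts along $V$ reduces it to $\sqrt\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Fix a multi-index $\alpha$ with $|\alpha|\le d$, and write $F^\alpha=\ell^{|\alpha|}\partial^\alpha F$. By \eqref{star}, it suffices to estimate $\int_0^\tau\|(U^{(k)})^\alpha\|_t\,dt$ for $k=3,4$. By \eqref{jetU}, Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality, the times with $\tau-t\le2\ell^2$ contribute at most $C\ell^{3-k}[f]$.

Let $s_j=2^j\ell^2$ for $j\ge0$. For each $S=s_J\le\tau/2$ put
\[
\cI_S=\{t\ge0:2S\le\tau-t\le4S\},\qquad\cI_S'=\{t\ge0:S\le\tau-t\le4S\},\qquad E_S^2=\int_{\cI_S'}\|\cE\|_t^2\,dt .
\]
The intervals $\cI_S$ cover the remaining times. There are at most $C\Lambda$ of them, and $\sum_SE_S^2\le C[f]^2$. Fix $S=s_J$, and abbreviate $Q_j=Q_{s_j}$ and $R_j=R_{s_j}$. Put $\tilde Q_j=\sum_{i\le j}2^{(i-j)/2}Q_i$. By \eqref{Q},
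\begin{equation}\label{block}
\int_{\cI_S}\big(\|R_j\|_t^2+\|\tilde Q_j\|_t^2\big)dt\le CE_S^2\qquad(0\le j\le J).
\end{equation}

\emph{The fourth derivative.} On $\cI_S$, the estimates \eqref{Ta}, \eqref{Tb} and \eqref{Td} give
\[
|(U^{(4)})^\alpha|\le C\sum_{j=0}^Js_j^{-1/2}R_j+CS^{-1}Q_J .
\]
Hence $\int_{\cI_S}\|(U^{(4)})^\alpha\|_t\,dt\le C(\ell^{-1}S^{1/2}+S^{-1/2})E_S$. The sum over $S$ is at most $C\ell^{-1}[f]$.

\emph{The third derivative.} Put
\[
\Sigma_j=\big(\Theta_3(s_0)-\Theta_3(s_j)\big)^\alpha,\qquad\Gamma_j=\big(\Theta_2(s_0)-\Theta_2(s_j)\big)^\alpha,\qquad\Delta_j=\Sigma_j-\Sigma_{j-1}.
\]
By \eqref{coef}, $V(F^\alpha)=(VF)^\alpha+O(\jet F_d)$. So \eqref{Tb} and \eqref{Tc} give, for $1\le j\le J$,
\begin{gather*}
|\Delta_j|\le CQ_j,\qquad|V\Delta_j|\le Cs_j^{-1/2}R_j,\\
|\Gamma_j|\le Cs_j^{1/2}\tilde Q_j,\qquad|\Sigma_j-V\Gamma_j|\le C(R_0+R_j+\tilde Q_j).
\end{gather*}
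Since $\Sigma_j^2-\Sigma_{j-1}^2=2\Delta_j\Sigma_j-\Delta_j^2$, we have $\Sigma_J^2\le2\sum_j\Delta_j\Sigma_j$. Replace $\Sigma_j$ by $V\Gamma_j$ and integrate by parts:
\[
\int\Delta_j(V\Gamma_j)\,p_t=-\int\Gamma_j\big(V\Delta_j+\Delta_j\dv v+\Delta_jV\log p_t\big)p_t .
\]
There are no boundary terms, because $\Delta_j,\Gamma_j\in C_b^1$ and $p_t\in W^{1,1}$. As $|V\log p_t|\le\lambda_t$, we obtain
\begin{equation}\label{square}
\|\Sigma_J\|_t^2\le C\sum_{j=1}^J\big(\|R_0\|_t^2+\|R_j\|_t^2+\|\tilde Q_j\|_t^2\big)+C\int\sum_{j=1}^Js_j^{1/2}\tilde Q_jQ_j\,\lambda_tp_t .
\end{equation}
By \eqref{block} and $J\le C\Lambda$, the first sum has integral at most $C\Lambda E_S^2$ over $\cI_S$. For the second, \eqref{Q} gives
\begin{align*}
\sum_{j=0}^Js_j^{1/2}\tilde Q_jQ_j&=\sum_{0\le i\le j\le J}2^{(i-j)/4}(s_i^{1/4}Q_i)(s_j^{1/4}Q_j)\le C\sum_{j=0}^Js_j^{1/2}Q_j^2\\
&\le C\int_t^{t+S}\frac{\tilde P_{t,r}[\cE(r)^2]}{\sqrt{r-t+\ell^2}}\,dr .
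\end{align*}
If $t\in\cI_S$, then $r\in\cI_S'$ in this integral. Fix $r$ and put $\varphi=\cE(r)^2$. The Cauchy--Schwarz inequality and both parts of \eqref{entropy} give
\[
\int_0^r\!\!\int\frac{(\tilde P_{t,r}\varphi)\lambda_tp_t}{\sqrt{r-t+\ell^2}}\,dx\,dt
\le\Big(\int_0^r\!\!\int\frac{(\tilde P_{t,r}\varphi)p_t}{r-t+\ell^2}\Big)^{1/2}
\Big(\int_0^r\!\!\int(\tilde P_{t,r}\varphi)\lambda_t^2p_t\Big)^{1/2}\le C\Lambda\|\cE\|_r^2 .
\]
Thus the last term of \eqref{square} also has integral at most $C\Lambda E_S^2$ over $\cI_S$.

By \eqref{Ta} and \eqref{Td}, $|(U^{(3)})^\alpha|\le|\Sigma_J|+CR_0+CS^{-1/2}Q_J$. Therefore
\[
\int_{\cI_S}\|(U^{(3)})^\alpha\|_t\,dt\le C\big(\sqrt{S\Lambda}+1\big)E_S .
\]
By the Cauchy--Schwarz inequality, the sum over $S$ is at most $C\sqrt\Lambda\,[f]$.
\end{proof}

\section{Voronovskaya-Type Estimate and Proof of the Main Theorem}

We now compare one step of the chain with the diffusion. Let $t_i=ih^2$ and
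\[
\Psi=\kappa h\,\cT_3^*+h^2\cT_4^*+h\,\cE_0^* .
\]
Since $h\le\ell$, we have $\Lambda\le\log(m+1)$. Lemma \ref{lem:energy} and Theorem \ref{thm:reg} therefore give
\begin{equation}\label{Psi}
\int_0^\tau\|\Psi\|_t\,dt\le C\varepsilon[f].
\end{equation}

\begin{lemma}[One layer]\label{lem:step}
If $t_{i+1}\le\tau$, then
\[
\big|\E_iU(t_{i+1},Y_{i+1})-U(t_i,Y_i)\big|\le C\int_{t_i}^{t_{i+1}}\Psi(t,Y_i)\,dt .
\]
\end{lemma}

\begin{proof}
Write $x=Y_i$ and $\xi=\xi_{i+1}$. For $0<r\le h^2$ put
\[
y_r=x+r\beta(x)+\sqrt r\,\sigma(x)\xi,\qquad g(\zeta)=U\big(t_i+r,\,x+r\beta(x)+\sigma(x)\zeta\big).
\]
Since $\partial_tU=-AU$ and $\Delta g=b(x):D^2U$,
\begin{equation}\label{interp}
\frac d{dr}\E_iU(t_i+r,y_r)=\E_i\big[(A_x-A)U(t_i+r,y_r)\big]+\frac12\E_i\Big[\frac{\xi\cdot\nabla g(\sqrt r\,\xi)}{\sqrt r}-\Delta g(\sqrt r\,\xi)\Big].
\end{equation}
The last expectation vanishes for polynomials $g$ of degree at most two. For cubic polynomials it equals $\frac12\sqrt r\,\E_iD^3g[\xi,\xi,\xi]$. By Taylor's formula and polarization, its modulus is therefore at most
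\[
C\kappa h|D^3g(0)|+Ch^2\,\E_i\Big[(1+|\xi|)^4\sup_{|\zeta|\le h|\xi|}|D^4g(\zeta)|\Big].
\]

Every point $y$ at which $U$ is evaluated here satisfies $|y-x|\le Ch(1+|\xi|)$. Hence $w(y-x)\le C(1+|\xi|)^{d+1}$. For $|e|=1$, write $\sigma(x)e=\sigma(y)e+\delta$, where $|\delta|\le C\min(1,|y-x|)$. For $k=3,4$, expansion gives
\begin{align*}
\big|D^kU(y)[\sigma(x)e,\dots,\sigma(x)e]\big|&\le\cT_k(y)+C|\delta|\,|\sigma^\top\nabla D^{k-1}U|(y)+C|\delta|^2|D^kU(y)|\\
&\le\cT_k(y)+C\ell^{3-k}(1+|\xi|)^2\cE_0(y).
\end{align*}
By polarization this bounds $|D^kg|$ up to a constant. In the same way,
\[
|(A_x-A)U(y)|\le C|y-x|\big(|\nabla U|+|\sigma^\top D^2U|\big)(y)+C|y-x|^2|D^2U(y)|\le Ch(1+|\xi|)^2\cE_0(y).
\]
Now use $|F(y)|\le w(y-x)F^*(x)$, $h\le\ell$ and $\E_i|\xi|^{d+7}\le M$. The modulus of \eqref{interp} is at most $C\Psi(t_i+r,x)$. Integration over $r$ completes the proof.
\end{proof}

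Lemma \ref{lem:step} evaluates $\Psi$ along the chain, whereas \eqref{Psi} averages it against $p_t$. The same two estimates show that the two laws are comparable at scale $\ell$.

\begin{proof}[Proof of Theorem \ref{thm:mart}]
Put
\[
q_i(x)=\E\rho(x-Y_i),\qquad B=\max_{0\le i\le m}\|q_i/p_{t_i}\|_{t_i}.
\]
The number $B$ is finite. Indeed, $Y_i$ has a finite moment of order $d+1$, and $p_t\ge c_\ell\,\rho(\cdot-x_0)$ gives $\|\rho(\cdot-y)/p_t\|_t\le C_\ell\,w(y-x_0)$. Minkowski's inequality then applies.

By \eqref{star}, the Cauchy--Schwarz inequality and \eqref{pcomp}, for $t_i\le t\le t_{i+1}$,
\[
\E\Psi(t,Y_i)\le C\int\Psi(t,\cdot)\,q_i\le CB\|\Psi\|_t .
\]
Let $\tau=t_j$ with $1\le j\le m$. Summing Lemma \ref{lem:step} over $i<j$ and using \eqref{Psi}, we get
\[
|\E f(Y_j)-\E f(X_\tau)|\le CB\varepsilon[f].
\]
Take $f=g*\rho$ with $g\in C_c^\infty$. By \eqref{rho}, $|\bU(\tau)|$ is bounded both by $C\ell^{-1}|g|*\rho$ and by $C|\nabla g|*\rho$. Jensen's inequality and \eqref{pcomp} now give
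\begin{equation}\label{boot}
\Big|\int g\,(q_j-p_{t_j})\Big|\le C_0B\varepsilon\min\big(\ell^{-1}\|g\|_{t_j},\,\|\nabla g\|_{t_j}\big),
\end{equation}
where $C_0=C_0(d,M)\ge1$ does not depend on $\ell$.

Choose $\ell=2C_0\varepsilon$, which is at least $h$. If this number exceeds $1/3$, the theorem is trivial, because $Y_m-x_0$ and $X_1-x_0$ are bounded in $L^2$. Otherwise, the first bound in \eqref{boot} and $q_0=p_0$ give $B\le1+B/2$. Thus $B\le2$.

We finish with the argument of \cite{Peyre}. By the second bound in \eqref{boot} and the Riesz representation theorem, $q_m-p_1=-\dv(\zeta p_1)$ for a vector field $\zeta$ with $\int|\zeta|^2p_1\le C\varepsilon^2$. The densities $\nu_s=(1-s)p_1+sq_m$ solve the continuity equation with velocity $\zeta p_1/\nu_s$. Since $\nu_s\ge(1-s)p_1$, this velocity has norm at most $C\varepsilon(1-s)^{-1/2}$ in $L^2(\nu_s)$. The $\cW_2$ distance between the endpoints of such a curve is at most the integral of this norm \cite[Theorem 8.3.1]{AGS}. Hence $\cW_2(q_m,p_1)\le C\varepsilon$.

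Removing the convolution with $\rho$ and the mollification of the coefficients costs $O(\ell)=O(\varepsilon)$.
\end{proof}

\section{Sharpness of the Rate}

Both terms of $\delta_{m,n}$ are needed, even when all layers use the same kernel.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\ge2$. There are $M,c>0$, depending only on $d$, with the following property. For $0\le\kappa\le1$ and $1\le m\le n^2$, there are coefficients $a,b$, an admissible kernel of skewness at most $\kappa$, and a bounded $1$-Lipschitz function $f$ such that
\[
\|\cL_n^mf-P_{m/n^2}f\|_\infty\ge c\,\delta_{m,n}.
\]
\end{proposition}

\begin{proof}
First let $K_n$ put mass $1/2$ at each of $\pm e_1$, with $a=0$ and $b=e_1e_1^\top$. For $f(x)=\operatorname{dist}(x_1,\mathbb Z/n)$ we have $\cL_n^mf(0)=0$ and $P_{m/n^2}f(0)\ge c/n$. It remains to obtain the bound $c\kappa\sqrt{\log m}/n$ when $m$ is large and $\kappa\sqrt{\log m}\ge1$.

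Fix a compactly supported law $\nu$ on $\R$ whose first three moments are $0,1,1$, and let $\check\nu$ be its reflection. Under $K_n(x,\cdot)$, let $u_2=-1/n$, let $u_3=\dots=u_d=0$, and let $-u_1$ have the law
\[
\frac{1+z(x)}2\,\nu+\frac{1-z(x)}2\,\check\nu,\qquad|z(x)|\le\kappa.
\]
This kernel is admissible, with $a=-e_2$, $b=e_1e_1^\top$ and skewness at most $\kappa$. If the second coordinate starts at $0$, it equals $i/n^2$ after $i$ steps. So $z$ can be prescribed separately for each step.

Put $h=m^{-1/2}$, and let $Y_i$ be $nh$ times the first coordinate. Then $Y_{i+1}=Y_i+h\xi_{i+1}$, where $\xi_{i+1}$ is bounded and has conditional moments $0,1,z_i(Y_i)$. Let $N=4^J$ be the largest power of $4$ not exceeding $m^{1/20}$. For $1\le j\le J$ choose
\[
z_i(y)=\kappa\cos(4^jy)\qquad\text{if }16^{-j}\le1-\frac{i+1}m<2\cdot16^{-j},
\]
and put $z_i=0$ for all other $i$. Take $Y_0$ uniform on $[0,2\pi]$.

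For integers $1\le|k|\le3N$, the numbers $c_i(k)=\E\exp(\mathrm ikY_i)$ satisfy $c_0(k)=0$ and
\[
c_{i+1}(k)=\exp(-k^2h^2/2)\,c_i(k)-\frac{\mathrm ik^3h^3}6\,\E\big[z_i(Y_i)\exp(\mathrm ikY_i)\big]+O(k^4h^4).
\]
Hence $|c_i(k)|\le CN^3h$. For $1\le k\le2N$ and $i$ in the $j$th block, the expectation on the right is therefore $\frac\kappa2 1_{\{k=4^j\}}+O(N^3h)$. That block has $16^{-j}m+O(1)$ steps. For $k=4^j$, the total damping factor after any of these steps is at least $\exp(-1)$. Solving the recursion gives
\[
\E\sin(kY_m)=-\kappa hk\sum_{j=1}^J\gamma_j1_{\{k=4^j\}}+O(N^6h^2),\qquad\gamma_j\ge c .
\]

Now expand the Riesz product
\[
\operatorname{Im}\prod_{j=1}^J\big(1+\mathrm iJ^{-1/2}\cos(4^jy)\big)=\sum_{k=1}^{2N}g_k\cos ky .
\]
Its modulus is at most $(1+1/J)^{J/2}\le2$. An integer has at most one representation as a signed sum of distinct powers of $4$. Hence there is no constant term, and $g_{4^j}=J^{-1/2}$. The function $g(y)=\sum_kg_kk^{-1}\sin ky$ is $2$-Lipschitz and satisfies
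\[
\E g(Y_0+W_1)=0,\qquad|\E g(Y_m)|\ge c\kappa h\sqrt J-CN^7h^2\ge c'\kappa h\sqrt{\log m},
\]
since $N^7h\le m^{-3/20}$. So $f(x)=g(nhx_1)/(2nh)$ has error at least $c''\kappa\sqrt{\log m}/n$ at some starting point.
\end{proof}

\begin{remark}\label{rem:A3}
Condition (A3) cannot be replaced by a bound on an absolute moment of any fixed order $q>2$. Let $d=1$, $a=0$, $R=n^{2/q}$ and $b=R^2/n^2$. Let $K_n$ put mass $1/(2n^2)$ at each of $\pm R$ and the remaining mass at $0$. Then (A1) and (A2) hold, and the $q$th absolute moment is $1$. The measure $\cL_n^{n^2}(0,\cdot)$ is carried by $(R/n)\mathbb Z$, while $P_1(0,\cdot)$ is Gaussian with standard deviation $R/n$. The error for $1$-Lipschitz functions is therefore at least $cn^{-1+2/q}$. We do not claim that the exponent $d+7$ in (A3) is the smallest possible.
\end{remark}

\section{Neural Network Interpretation and Comparisons}

Theorem \ref{thm:main} separates the roles of the kernel moments in a deep network. The first two moments determine the limiting equation. The third governs the worst-case growth of the error with depth. If it vanishes, the one-layer bound $C\omega(f,1/n)$ of \cite[Theorem 4.1]{He} persists, as a bound on the distance to the PDE, through $Tn^2$ layers. Otherwise the loss is at most a factor $\sqrt{\log(m+1)}$. Subject to (A3), all other features of the kernel may be chosen separately at each point and in each layer.

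The table lists the orders for Lipschitz $f$ at depth $m\asymp n^2$.

{\footnotesize
\begin{center}
\begin{tabular}{l|l|l|l}
Kernel & Coefficients $a$, $b^{1/2}$ & Order & Source\\
\hline
Measurable shape & Lipschitz, degenerate & $n^{-1/3}$ & method of \cite{Krylov}\\
Fixed symmetric stencil & Lipschitz, degenerate & $n^{-1/2}$ & \cite{DJ}\\
Gauss--Hermite, $r$ nodes & Lipschitz, degenerate & $n^{-1+1/r}$ & \cite{PR}\\
Measurable shape & Constant & $n^{-1}\log n$ & \cite{Rollin,Guo,FKS}\\
\hline
Measurable shape, $\kappa=0$ & Lipschitz, degenerate & $n^{-1}$, sharp & Theorem \ref{thm:main}\\
Measurable shape & Lipschitz, degenerate & $n^{-1}\sqrt{\log n}$, sharp for $d\ge2$ & Theorem \ref{thm:main}
\end{tabular}
\end{center}
}

\begin{thebibliography}{99}

\bibitem{AGS}
L. Ambrosio, N. Gigli, G. Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

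\bibitem{Bolthausen}
E. Bolthausen, Exact convergence rates in some martingale central limit theorems, {\it Ann. Probab.} 10 (1982), 672--688.

\bibitem{DJ}
K. Debrabant, E. R. Jakobsen, Semi-Lagrangian schemes for linear and fully non-linear diffusion equations, {\it Math. Comp.} 82 (2013), 1433--1462.

\bibitem{EK}
S. N. Ethier, T. G. Kurtz, {\it Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FKS}
X. Fang, Y. Koike, Z.-Y. Su, Martingale central limit theorems in $p$-Wasserstein distance, arXiv:2609.11557, 2026.

\bibitem{Guo}
X. Guo, On the rate of convergence of the martingale central limit theorem in Wasserstein distances, arXiv:2407.16980, 2024.

\bibitem{He}
T.-X. He, Kantorovich--kernel neural operators: approximation theory, asymptotics, and neural network interpretation, arXiv:2603.26418, 2026.

\bibitem{Krylov}
N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, {\it Probab. Theory Related Fields} 117 (2000), 1--16.

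\bibitem{Kunita}
H. Kunita, {\it Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{LBL}
C. Le Bris, P.-L. Lions, Existence and uniqueness of solutions to Fokker--Planck type equations with irregular coefficients, {\it Comm. Partial Differential Equations} 33 (2008), 1272--1317.

\bibitem{Makarov}
N. G. Makarov, On the distortion of boundary sets under conformal mappings, {\it Proc. London Math. Soc.} 51 (1985), 369--384.

\bibitem{Nualart}
D. Nualart, {\it The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Peyre}
R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, {\it ESAIM Control Optim. Calc. Var.} 24 (2018), 1489--1501.

\bibitem{PR}
A. Picarelli, C. Reisinger, Probabilistic error analysis for some approximation schemes to optimal control problems, arXiv:1810.04691.

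\bibitem{Rollin}
A. R\"ollin, On quantitative bounds in the mean martingale central limit theorem, {\it Statist. Probab. Lett.} 138 (2018), 171--176.

\bibitem{SZ}
R. Salem, A. Zygmund, On a theorem of Banach, {\it Proc. Nat. Acad. Sci. U.S.A.} 33 (1947), 293--295.

\bibitem{SV}
D. W. Stroock, S. R. S. Varadhan, {\it Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{UB}
A. Ustimenko, A. Beznosikov, Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting, {\it ICLR} 2024, arXiv:2310.06081.

\end{thebibliography}
\end{document}
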